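# The Number of Heterogeneous Leaders Needed to Contain a Follower That Can Track None of Them

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper studies fully-heterogeneous containment control of linear followers whose zeros may block every frequency of every leader, so that the usual regulator equations have no solution. The leaders are purely oscillatory, and their frequencies obey a parity condition that holds, for instance, under rational independence. The followers are stabilizable and right invertible, have $Q$ outputs, and have no zero at a frequency that mixes three or more leaders. For this class, with exact communication over a fixed digraph, there is a least number $m^*(Q)$ of influential leaders that guarantees asymptotic containment with bounded signals, whatever the orders of the agents. It is proved that $2Q+1\le m^*(Q)\le 5Q$ for every $Q$, and that $m^*(Q)=2Q+1$ for $Q=1$, for $Q=2$, and for all sufficiently large $Q$. The finitely many remaining values are left open. Containment is achieved by a distributed nonlinear protocol in which the leaders' levels of influence depend on their states. A closed-form example illustrates the mechanism.

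## I. Introduction

Containment control of multi-agent systems (MASs) asks the followers to enter the convex hull of several leaders, which may mark out a safe region [1]. Unlike synchronization, it does not prescribe the trajectory that a follower must take.

For non-identical followers and identical leaders, the standard designs fix a convex combination of the leaders and track it by output regulation [2]–[4]. In that linear setting, regulator equations have also been derived as a necessary condition [5], in parallel with the internal model principle for synchronization [6]. Mazouchi, Tatari, Kiumarsi and Modares [7] treated the fully-heterogeneous containment control problem (FHCCP), in which the leaders differ as well. There, a follower combines its influential leaders with constant weights, called normalized levels of influence (NLIs). Assumption 5 of [7] requires it to be able to track each of these leaders separately. Related work also excludes zeros at the leaders' frequencies: imaginary zeros are allowed in [8] only away from the exo-system's spectrum, and the design for undisclosed leaders in [9] requires minimum-phase followers.

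Heterogeneity of the leaders suggests a different question. Can a follower that can track *none* of them still stay in their convex hull, and how many leaders does this take? To the best of our knowledge, this number has not been studied. We show that weights which oscillate with the leaders can cancel all blocked frequencies at once. Under the conditions stated in the abstract (Assumptions 1–3 below), the required number of leaders equals the threshold of an inequality for low-rank matrices and random signs. This threshold is three on the line, five in the plane, $2Q+1$ in all sufficiently high dimensions $Q$, and between $2Q+1$ and $5Q$ otherwise. It does not depend on how many frequencies are blocked.

**Notations:** $\imath$ is the imaginary unit, $e_k$ is the $k$-th unit vector, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. $Co$ denotes the convex hull, $\dagger$ the pseudoinverse, and $x^\pm=\max(\pm x,0)$. The vector $s$ is uniform on $\{-1,1\}^m$, $\mathbb E$ is its expectation, and $\|f\|_\kappa=(\mathbb E|f|^\kappa)^{1/\kappa}$. The *mean* of a signal is its long-time average.

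## II. Preliminaries

The followers $i\in\mathcal F$ and the leaders $k\in\mathcal R$ communicate over a fixed digraph in which leaders receive nothing. As in [7], a leader is *influential* for a follower if it has a directed path to that follower.

**Assumption 1.** Agents have unique labels and know their own models and states. They send data to their out-neighbors, without error or delay, in periodic synchronous rounds.

The following known facts will be used.

**Lemma 1.** (a) If $\ell=a^Ts$ and $\sigma=\|a\|$, then $\mathbb E\ell^4=3\sigma^4-2\sum_j a_j^4$ and $\mathbb E|\ell|\ge\sigma/\sqrt2$ [10]. By symmetry, $\mathbb E(\ell-c)^+\ge\frac12(\sigma/\sqrt2-c)$ for every real $c$.

(b) If $f$ is a polynomial of degree at most $d$ in $s$ and $\kappa\ge2$, then $\|f\|_\kappa\le(\kappa-1)^{d/2}\|f\|_2$ [11, Ch. 9].

(c) A subspace of $\mathbb R^m$ of dimension at most $Q$ meets at most $2\sum_{j<Q}\binom{m-1}{j}$ open orthants [12].

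**Lemma 2** (Kronecker–Weyl; see [13])**.** The closure of the curve $(e^{\imath\nu_1t},\dots,e^{\imath\nu_Nt})$ is a torus. It consists of the unimodular vectors $z$ such that $\prod z_l^{n_l}=1$ for every integer relation $\sum n_l\nu_l=0$. The mean of a continuous function along the curve equals its normalized Haar integral over this torus.

## III. Fully-Heterogeneous Containment with Blocking Zeros: Formulation

The followers and leaders are described by

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^Q,\qquad i\in\mathcal F,\tag{1}$$

$$\dot\omega_k=S_k\omega_k,\qquad y_k=D_k\omega_k\in\mathbb R^Q,\qquad k\in\mathcal R.\tag{2}$$

**Assumption 2.** Each $S_k$ is diagonalizable over $\mathbb C$, with eigenvalues $\pm\imath\nu_{kl}$, $\nu_{kl}>0$. In every integer relation $\sum_{k,l}n_{kl}\nu_{kl}=0$, the sum $\sum_l n_{kl}$ is even for each $k$.

**Definition 1.** A *tone* is a number $\nu=\sum n_{kl}\nu_{kl}$ with integer $n_{kl}$. Let $I(\nu)$ be the set of $k$ for which $\sum_ln_{kl}$ is odd. This set is well defined by Assumption 2, and its size is the *order* of $\nu$.

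**Assumption 3.** Each $(A_i,B_i)$ is stabilizable. The matrix

$$M_i(z)=\begin{bmatrix}A_i-zI&B_i\\ C_i&0\end{bmatrix}$$

has full row rank except at finitely many $z$, called zeros. No zero equals $\imath\nu$ with $\nu$ a tone of order at least three.

**Remark 1.** Assumption 2 holds for rationally independent frequencies, such as $\sqrt2,\sqrt3,2$ in the example of [7]. Assumption 3 allows zeros at all frequencies of all leaders, at their harmonics, at tones formed from any two leaders, and anywhere off the imaginary axis.

**Problem 1.** Design distributed protocols such that, for all initial conditions and all $i\in\mathcal F$, the signals $x_i,u_i$ are bounded and

$$\lim_{t\to\infty}\operatorname{dist}\big(y_i(t),Co\{y_k(t):k\in\mathcal R\}\big)=0.$$

**Definition 2.** $m^*(Q)$ is the least $m$ such that Problem 1 is solvable for every MAS (1)–(2) that satisfies Assumptions 1–3 and in which each follower has at least $m$ influential leaders.

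The next lemma describes the obstruction created by zeros.

**Lemma 3.** Let $p(t)\in\mathbb R^Q$ be a nonzero trigonometric polynomial. Suppose that $A_i$ is Hurwitz and $C_i(\imath\nu I-A_i)^{-1}B_i=0$ at every frequency $\nu$ of $p$. Then follower $i$ cannot track $p$ with bounded state. If $\min_k\langle y_k,p\rangle$ has positive mean, it cannot be contained with bounded state either.

**Proof.** Let $X$ and $U$ be the integrals of $x_ie^{-\imath\nu t}$ and $u_ie^{-\imath\nu t}$ over $[0,T]$. If $x_i$ is bounded, integration by parts gives $(\imath\nu I-A_i)X=B_iU+O(1)$, so $C_iX=O(1)$. Thus $\langle y_i,p\rangle$ has zero mean, which rules out $y_i-p\to0$. The second claim follows by averaging

$$\|p\|\operatorname{dist}(y_i,Co\{y_k\})\ge\min_k\langle y_k,p\rangle-\langle y_i,p\rangle.\qquad\square$$

When the leaders move like independent square waves, the mean in Lemma 3 becomes an average over signs. This leads to a finite problem.

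**Problem 2** (Sign problem for the FHCCP)**.** For $G\in\mathbb R^{m\times m}$, let $\psi(s)=\min_k s_k(Gs)_k$. Find the least $m\ge 1$, denoted $\mu(Q)$, such that

$$\mathbb E\psi\le0\quad\text{whenever }\operatorname{rank}G\le Q.\tag{3}$$

If (3) holds for $m$, it holds for $m+1$: omit the last row from the minimum, and average over $s_{m+1}$ using concavity. Also, $\mu$ is nondecreasing and $\mu(0)=1$. Section VI shows that $m^*=\mu$.

## IV. The Threshold of the Sign Problem

Write $G_{kl}=\langle v_k,p_l\rangle$ with $v_k,p_l\in\mathbb R^Q$. With $Co(s)=Co\{s_kv_k\}$ and $p(s)=\sum_l s_lp_l$, one has

$$\psi(s)=\min_{y\in Co(s)}\langle y,p(s)\rangle.\tag{4}$$

**Lemma 4.** $\mu(1)\le3$ and $\mu(2)\le5$.

**Proof.** *Part (1): the line.* Let $y(s)=\operatorname{sgn}(\prod_{k=1}^3s_kv_k)\min_k|v_k|$, the min-sum rule of iterative decoding [14]. If the numbers $s_kv_k$ have a common sign, $y(s)$ is one of them. Otherwise it lies between two of them. Hence $y(s)\in Co(s)$. Since $y(s)$ is a constant multiple of $s_1s_2s_3$, (4) gives $\mathbb E\psi\le\mathbb E[y(s)p(s)]=0$.

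*Part (2): the plane.* By continuity, assume that the five $v_k$ are pairwise linearly independent. Relabel the ten vectors $\pm v_k$ counterclockwise as $v_j$, $j\in\mathbb Z_{10}$, so that $v_{j+5}=-v_j$. Identify a sign vector with the five indices that it selects. The 32 sign vectors are

$$T_j=j+\{0,\pm1,\pm2\},\qquad U_j=j+\{5,\pm1,\pm2\},$$

$$V_j=j+\{0,\pm1,\pm3\},\qquad O_j=j+\{0,\pm2,\pm4\},$$

where $O_j$ depends only on the parity of $j$. The last three arise from $T_j$ by flipping $\{j\}$, $\{j\pm2\}$ and $\{j\pm1\}$, respectively. This is a Tverberg partition of five points on a line [15]. Each sign is flipped exactly once, so

$$p(T_j)=p(U_j)+p(V_j)+p(O_j).\tag{5}$$

Put $\zeta=p(O_0)$ and

$$W_j=Co(T_j)\cap(-Co(U_j))\cap(-Co(V_j)),\qquad b_j=\min_{w\in W_j}\langle w,\zeta\rangle,\qquad b^*=\max_{j\text{ odd}}\langle v_j,\zeta\rangle.$$

The sets $W_j$ are shown below to be nonempty. Since $\psi$ is even and $\psi(O_0)=-b^*$, (4) and (5) give

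$$16\,\mathbb E\psi\le\sum_{j\text{ even}}b_j-b^*.\tag{6}$$

Successive vectors in $U_j$, $V_j$ and $O_j$ are less than $\pi$ apart, so their hulls contain the origin. In particular $b^*\ge0$. With $\triangle(a,c)=Co\{0,v_a,v_c\}$, it also follows that

$$-Co(U_j)\supset\triangle(j-3,j)\cup\triangle(j,j+3),\qquad -Co(V_j)\supset\triangle(j-2,j+2).$$

Let $[a,c]$ be the sector of rays from $v_a$ to $v_c$. For a ray $\theta\in[j-2,j+2]$, let $z_j(\theta)$ be the point of $Co(T_j)\cap\theta$ nearest to the origin. It is nonzero and continuous in $\theta$. If $\theta\in[a,c]\subset[j-2,j+2]$, the segment from $0$ to $z_j(\theta)$ lies in $\triangle(a,c)$. Two facts follow.

(i) The point $\bar z_j=z_j(\text{ray }j)$ lies in $W_j$ and in $\triangle(j-1,j+1)$.

(ii) If $\theta\in[j,j+2]$ and $\|z_j(\theta)\|\le\|z_{j+1}(\theta)\|$, then $z_j(\theta)\in\triangle(j,j+3)$, so $z_j(\theta)\in W_j$. Likewise, $z_j(\theta)\in W_j$ if $\theta\in[j-2,j]$ and $\|z_j(\theta)\|\le\|z_{j-1}(\theta)\|$.

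We claim that, if $b_j>0$, some $w\in W_{j-1}\cup W_{j+1}$ has $\langle w,\zeta\rangle\ge b_j$.

Suppose first that $\|z_j\|\le\|z_{j+1}\|$ on some ray of $[j,j+1]$, and let $\theta$ be the last such ray. Then $z_j(\theta)\in W_j$ by (ii). Either $\theta$ is ray $j+1$ or the two points coincide, so $z_{j+1}(\theta)\in W_{j+1}$ by (i) or (ii). This point is $z_j(\theta)$ times a factor of at least one, and it serves as $w$.

Otherwise $\|z_{j+1}\|<\|z_j\|$ on ray $j$. On ray $j-1$ one has $z_{j+1}=v_{j-1}$, so $\|z_j\|\le\|z_{j+1}\|$ there. The two curves therefore cross in $[j-1,j]$, at a point of $W_{j+1}\cap Co(T_j)$ by (ii). The mirror argument either supplies $w\in W_{j-1}$ or gives a point of $W_{j-1}\cap Co(T_j)$ in $[j,j+1]$. The segment joining these two points lies in $Co(T_j)$, so it meets ray $j$ at $c\bar z_j$ with $c\ge1$. One of its endpoints serves as $w$, and the claim is proved.

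Since $W_{j+5}=-W_j$, every $j$ with $b_j>0$ thus has a partner $j'\in\{j\pm4\}$ with $b_j+b_{j'}\le0$. By (i), $b_j\le b^*$ for even $j$, and $b_j>0$ requires $\langle v_j,\zeta\rangle>0$. So at most three terms of the sum in (6) are positive.

If at most two are positive, cancel one with its partner and bound the other by $b^*$. If three are positive, their indices are $j-2,j,j+2$. The partners of $j-2$ and $j+2$ must then be $j+4$ and $j+6$, and $b_j\le b^*$. In every case (6) gives $\mathbb E\psi\le0$. $\square$

For higher dimensions, we first record some consequences of $\mathbb E\psi>0$. In that case $G_{kk}=\mathbb E[s_k(Gs)_k]>0$. Write row $k$ of $G$, divided by $G_{kk}$, as $h_k=e_k+a_k$ with $a_k\perp e_k$. Put

$$\ell_k=a_k^Ts,\qquad \sigma_k=\|a_k\|,\qquad t_k=1+s_k\ell_k,\qquad \varepsilon_k=\mathbb E\psi^+/G_{kk}.$$

Since $\psi\le G_{kk}t_k$ and $\mathbb E\psi^-<\mathbb E\psi^+$,

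$$\varepsilon_k>\mathbb Et_k^-=\tfrac12\mathbb E(|\ell_k|-1)^+\ge\tfrac12(\sigma_k/\sqrt2-1).\tag{7}$$

Let $\Pi$ be the orthogonal projector onto the row space of $G$. Then $h_k^T\Pi e_k=1$ and $\operatorname{tr}\Pi\le Q$. The Cauchy–Schwarz inequality gives a form of the familiar trace bound for rank (cf. [16]):

$$(1+\sigma_k^2)\Pi_{kk}\ge1,\qquad \max_k\sigma_k^2\ge m/Q-1.\tag{8}$$

**Lemma 5.** $\mu(Q)\le5Q$ for $Q\ge3$.

**Proof.** Suppose that $m=5Q$ and $\mathbb E\psi>0$. If $\psi(s)>0$, the range of $G$ meets the open orthant of $s$. Lemma 1(c) and Hoeffding's inequality give

$$\alpha:=\Pr(\psi>0)\le\exp\Big(-\frac{(3Q+1)^2}{10Q-2}\Big)<\frac1{32}.$$

By Hölder's inequality and Lemma 1(a),

$$\varepsilon_k\le\mathbb E[t_k1_{\psi>0}]\le\alpha+(3\sigma_k^4/2)^{1/4}\alpha^{3/4}\le0.032+0.083\,\sigma_k.$$

By (7), $\varepsilon_k>0.353\,\sigma_k-0.5$. Hence every $\sigma_k<2$, contrary to (8). $\square$

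**Lemma 6.** There is $Q_0$ such that $\mu(Q)\le2Q+1$ for all $Q\ge Q_0$.

**Proof.** Suppose that $\mathbb E\psi>0$ occurs with $m=2Q+1$ for arbitrarily large $Q$. Below, $C$ denotes absolute constants, and $o(1)$ refers to $Q\to\infty$, uniformly in the indices retained. We show that some two normalized rows nearly coincide up to sign, and that their difference cannot lie in the row space. The proof has five parts.

*Part (1): a large set on which all $t_k$ are positive.* Let $\mathcal X=\{s:\psi(s)\ge\frac12\mathbb E\psi^+\}$. Then

$$t_k\ge\varepsilon_k/2\quad\text{on }\mathcal X,\text{ for every }k.\tag{9}$$

Also $\mathbb E[\psi1_{\mathcal X}]\ge\frac12\mathbb E\psi^+$, so $\varepsilon_k^2/4\le(1+\sigma_k^2)\Pr(\mathcal X)$. By (8), some $k$ has $\sigma_k^2\ge1+1/Q$. For this $k$, (7) and Cauchy–Schwarz give

$$\frac{\sigma_k^2}{Q+1}\le\mathbb E(\ell_k^2-1)\le\big(2\varepsilon_k\,\mathbb E(|\ell_k|+1)^3\big)^{1/2}\le C(\varepsilon_k\sigma_k^3)^{1/2}.$$

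Thus $\varepsilon_k\ge\sigma_k/(CQ^2)$, and $\Pr(\mathcal X)\ge1/(CQ^4)$.

*Part (2): conditioning on $\mathcal X$ changes few moments.* This is the level-$d$ argument of [11, Ch. 9]. Let $\tilde{\mathbb E}$ be expectation conditioned on $\mathcal X$. Put $b_I=\tilde{\mathbb E}\prod_{j\in I}s_j$ and $f=\sum_{|I|\le4}b_I\prod_{j\in I}s_j$. Hölder's inequality and Lemma 1(b), with $\kappa=\ln Q$, yield

$$\|f\|_2^2=\tilde{\mathbb E}f\le\Pr(\mathcal X)^{-1/\kappa}\kappa^2\|f\|_2.$$

Hence $\sum_{|I|\le4}b_I^2\le C\ln^4Q$. Let $\Delta=\tilde{\mathbb E}ss^T-I$ and $R=I-\Pi$. The off-diagonal entries of $\Delta$ are the $b_{\{j,k\}}$, and its diagonal is zero. Therefore

$$\sum_k\Big(\sum_{I\ni k,\,|I|\le4}b_I^2+\|\Delta Re_k\|^2\Big)\le C\ln^4Q.$$

Discard the $o(m)$ indices whose summand exceeds $m^{-1/2}$. For each retained $k$, and each polynomial $f$ of degree at most three that does not involve $s_k$,

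$$|\tilde{\mathbb E}[s_kf]|\le o(1)\|f\|_2,\qquad\|\Delta e_k\|+\|\Delta Re_k\|=o(1).\tag{10}$$

*Part (3): most diagonal entries of $\Pi$ are near $1/2$.* By (9) and (10), $\varepsilon_k/2\le\tilde{\mathbb E}t_k\le1+o(1)\sigma_k$. With (7), this gives $\sigma_k\le C$.

Write $Re_k=\rho e_k+c$ with $\rho=R_{kk}$. Then $\|c\|^2=\rho-\rho^2$ and $\|\Delta c\|=o(1)$. Moreover $a_k^Tc=-\rho$, because $Rh_k=0$. For $\Lambda=(\rho s_k+c^Ts)^2$,

$$\Lambda t_k=\rho^2+(c^Ts)^2+2\rho(c^Ts)\ell_k+s_k\big[2\rho\,c^Ts+(\rho^2+(c^Ts)^2)\ell_k\big].$$

The bracket has bounded $\|\cdot\|_2$-norm and does not involve $s_k$. So (10) gives $\tilde{\mathbb E}[\Lambda t_k]=\rho(1-2\rho)+o(1)$, and similarly $\tilde{\mathbb E}\Lambda=\rho+o(1)$. By (9),

$$0\le\tfrac12\varepsilon_k\,\tilde{\mathbb E}\Lambda\le\rho(1-2\rho)+o(1).\tag{11}$$

Thus $R_{kk}\le\frac12+o(1)$ for retained $k$. But $\operatorname{tr}R>m/2$, and every $R_{kk}\le1$. After discarding another $o(m)$ indices by Markov's inequality, we have $R_{kk}=\frac12+o(1)$. Then (11) gives $\varepsilon_k=o(1)$.

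*Part (4): rows occur in pairs.* By (8), $\sigma_k\ge1-o(1)$. On the other hand,

$$\sigma_k^4\le\mathbb E\ell_k^4\le1+4\,\mathbb E\big[(|\ell_k|-1)^+|\ell_k|^3\big]\le1+4\big(2\varepsilon_k\mathbb E|\ell_k|^7\big)^{1/2}=1+o(1).$$

By Lemma 1(a), both the squares and the fourth powers of the entries of $a_k$ sum to $1+o(1)$. So one entry has modulus $1+o(1)$, and

$$h_k=e_k+\tau_k(1-\beta_k)e_{k'}+\xi_k,\qquad|\beta_k|+\|\xi_k\|=o(1),\tag{12}$$

where $k'\ne k$, $\tau_k=\pm1$, and $\xi_k$ vanishes at $k$ and $k'$. Since $\|\Pi e_k-h_k/2\|^2=\Pi_{kk}-1+\|h_k\|^2/4=o(1)$,

$$\|\Pi e_k-(e_k+\tau_ke_{k'})/2\|=o(1).\tag{13}$$

The squared off-diagonal entries in a row of $\Pi$ sum to at most $1/4$, so $k\mapsto k'$ is injective. More than half of the indices are retained, so some retained $k$ has $k'$ retained as well. Fix this pair. Symmetry of $\Pi$ and (13) give $(k')'=k$ and $\tau_{k'}=\tau_k=:\tau$.

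*Part (5): the contradiction.* Now let $\Lambda=1-\tau s_ks_{k'}\ge0$. By (12), $\Lambda t_k=\Lambda(\beta_k+s_k\xi_k^Ts)$. Applying (10) at $k$ and $k'$ gives

$$\tilde{\mathbb E}\Lambda=1+o(1),\qquad|\tilde{\mathbb E}[\Lambda s_k\xi_k^Ts]|\le o(1)\|\xi_k\|.$$

Hence (9) implies $\varepsilon_k\le2\beta_k+o(1)\|\xi_k\|$. Restricting $\mathbb Et_k^-$ in (7) to the event $\Lambda=2$ and using Lemma 1(a) gives

$$\varepsilon_k>\tfrac14(\|\xi_k\|/\sqrt2-\beta_k).$$

For large $Q$, these two bounds force $\beta_k>0$ and $\|\xi_k\|\le13\beta_k$. The same holds for $k'$.

Let $w=h_k-\tau h_{k'}$ and $x=e_k-\tau e_{k'}$. By (12), $w^Tx=\beta_k+\beta_{k'}>0$ and $\|w\|\le14(\beta_k+\beta_{k'})$. Since $w$ lies in the row space, $w^Tx=w^T\Pi x$, so $\|\Pi x\|\ge1/14$. But (13) gives $\|\Pi x\|=o(1)$. $\square$

**Theorem 1.** For every $Q\ge1$, $2Q+1\le\mu(Q)\le5Q$. Moreover, $\mu(Q)=2Q+1$ for $Q=1,2$ and for all $Q\ge Q_0$.

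**Proof.** Let $G$ be block diagonal with $Q$ all-ones blocks of size two. Then $\psi=\min_j(1+s_{2j-1}s_{2j})$ has expectation $2^{1-Q}>0$, so $\mu(Q)>2Q$. Lemmas 4–6 give the upper bounds. $\square$

## V. State-Dependent NLIs and the Virtual Exo-System

Fix a follower, omit its index, and number its influential leaders $1,\dots,m$. In this section, tones are formed from these leaders only. Put $S=\operatorname{diag}(S_k)$ and $\omega=\operatorname{col}(\omega_k)$.

Let $\mathbb T$ be the closure of $\{e^{St}\}$. It is a torus with elements $g=\operatorname{diag}(g_k)$, and $\int$ denotes its normalized Haar integral. Each tone defines a character $\chi_\nu$ with $\chi_\nu(e^{St})=e^{\imath\nu t}$. By Lemma 2 and Assumption 2, every $F_s=\operatorname{diag}(s_kI)$ belongs to $\mathbb T$, and

$$\chi_\nu(F_sg)=\chi_\nu(g)\prod_{k\in I(\nu)}s_k.\tag{14}$$

A *polynomial* on $\mathbb T$ is a real-valued finite combination of characters. Polynomials are real analytic and dense in the continuous functions.

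**Definition 3.** Let $\mathcal Y_\nu=\{CX:\imath\nu X=AX+BU\text{ for some }U\}\subset\mathbb C^Q$. The *blocked subspace* $\mathcal B\subset\mathbb R^Q$ is spanned by the real parts of the vectors in $\mathcal Y_\nu^\perp$, over all tones $\nu$ of order one. Its dimension is denoted by $r$.

Note that $\mathcal Y_\nu=\mathbb C^Q$ unless $\imath\nu$ is a zero.

**Definition 4.** *Weights* are polynomials $\lambda_1,\dots,\lambda_m\ge0$ with sum one. They are *admissible at $\omega$* if

$$\sum_k\lambda_k(g)D_kg_k\omega_k=\sum_\nu\hat y_\nu\chi_\nu(g)\quad\text{with every }\hat y_\nu\in\mathcal Y_\nu.\tag{15}$$

**Lemma 7.** Under Assumptions 2 and 3, if $m\ge\mu(r)$, admissible weights exist at every $\omega$.

**Proof.** *Part (1): reduction to finitely many moments.* Let $Y_k(g)$ be the orthogonal projection of $D_kg_k\omega_k$ onto $\mathcal B$. Let $\mathcal P$ be the finite-dimensional real span of the functions $\operatorname{Re}(c\chi_\nu)$, with $\nu$ of order one and $c\in\mathcal Y_\nu^\perp$. It suffices to find weights such that

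$$\int\sum_k\lambda_k\langle Y_k,p\rangle=0\quad\text{for all }p\in\mathcal P.\tag{16}$$

Indeed, (16) says that $\hat y_\nu\in\mathcal Y_\nu$ for tones of order one. Replacing $\lambda(g)$ by $(\lambda(g)+\lambda(-g))/2$ preserves (16) and, by (14), removes all tones of even order from (15). The remaining tones are covered by Assumption 3.

If some $Y_k\equiv0$, take $\lambda_k=1$. Assume from now on that this is not so.

*Part (2): a minimal set of leaders.* For a nonempty set $J$ of leaders, scalars $c_k>0$ and vectors $w_1,\dots,w_m\in\mathcal B$, put

$$\Psi_J(g,c,w)=\mathbb E\min_{k\in J}c_ks_k\Big\langle Y_k(g),\sum_ls_lw_l\Big\rangle.$$

Call $J$ *sufficient* if $\Psi_J\le0$ for all arguments. The full set is sufficient by (3). Fix a minimal sufficient $J$.

If a set $J'$ satisfies $\Psi_{J'}(g,1,w)\le0$ for all $g,w$, then $|J'|\ge3$. For otherwise, choose $g$ with all $Y_k(g)\ne0$, and take $w_l=Y_l(g)$ on $J'$ and $w_l=0$ elsewhere. This gives $\Psi_{J'}=\min_{k\in J'}\|Y_k(g)\|^2>0$.

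*Part (3): strictness.* Let $p\in\mathcal P$ and $f_k=\langle Y_k,p\rangle$. We show that $\int\min_{k\in J}f_k\ge0$ forces $f_k\equiv0$ for all $k\in J$.

By (14), $p=\sum_lp_l$ with $p_l(F_sg)=s_lp_l(g)$. Hence

$$f_k(F_sg)=s_k\Big\langle Y_k(g),\sum_ls_lp_l(g)\Big\rangle.\tag{17}$$

The continuous function $g\mapsto\mathbb E\min_Jf_k(F_sg)$ is therefore nonpositive. Its integral equals $\int\min_Jf_k\ge0$, so it vanishes identically.

Call $g$ *generic* if $f_j(F_sg)\ne f_k(F_sg)$ for all $s$ whenever $f_j\not\equiv f_k$. By analyticity, generic points form an open dense set. Fix one of them, and a $k\in J$ that attains the minimum there for a nonempty set $\Sigma$ of sign vectors. The set $\Sigma$ is the same at nearby $g$. Let $J'=\{j\in J:f_j\equiv f_k\}$.

Take $w_l=p_l(g)$, with $c_j=1+\epsilon$ on $J'$ and $c_j=1$ elsewhere. For small $\epsilon$ of either sign, $\Psi_J=\epsilon\,\mathbb E[1_\Sigma f_k(F_sg)]\le0$. This expectation thus vanishes on an open set of $g$, and by analyticity on all of $\mathbb T$. Integrating gives $\int f_k=0=\int\min_Jf_j$. Consequently, $f_k=\min_Jf_j$ everywhere, and $\mathbb Ef_k(F_sg)=0$ for all $g$.

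At any generic $g$, for any $w$ and small $\epsilon>0$, it follows that

$$\Psi_J\big(g,c,(p_l(g)+\epsilon w_l)_l\big)=\epsilon\,\Psi_{J'}(g,c,w)\tag{18}$$

holds with $c=1$. By continuity and Part (2), $|J'|\ge3$.

By (17), each nonconstant monomial of $s\mapsto f_k(F_sg)$ has degree two and contains $s_j$ for every $j\in J'$. No such monomial exists, so $f_k\equiv0$. The values $f_j(F_sg)$ for $j\in J\setminus J'$ are then positive at generic $g$, and (18) holds for every $c$. Thus $J'$ is sufficient, and minimality gives $J'=J$.

*Part (4): separation.* As $\lambda$ ranges over weights supported on $J$, the left side of (16) ranges over a convex set of linear functionals on $\mathcal P$. Suppose that this set omits zero. Proper separation [17, Thm. 11.3] gives $p\in\mathcal P$ such that $\int\sum\lambda_kf_k$ is nonnegative for all such weights and positive for some.

The continuous positive functions $e^{-Nf_k}/\sum_{j\in J}e^{-Nf_j}$ can be approximated uniformly by weights. Letting $N\to\infty$ gives $\int\min_Jf_k\ge0$. By Part (3), all $f_k$ with $k\in J$ vanish, a contradiction. $\square$

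A definite choice of weights is made as follows. Take the least $N$ for which admissible weights exist using only tones with $|n_{kl}|\le N$. These weights form a closed convex set. Let $\lambda^\omega$ be its element of least $L^2$-norm, and let $\hat y_\nu(\omega)$ be the coefficients in (15).

**Definition 5.** The *state-dependent NLIs* are $\varphi_k(\omega)=\lambda_k^\omega(I)$. The steady-state maps are

$$\operatorname{col}(\pi(\omega),\gamma(\omega))=\sum_\nu M(\imath\nu)^\dagger\operatorname{col}(0,\hat y_\nu(\omega)).$$

These maps are real by conjugate symmetry. Translation by $e^{St}$ carries the weights admissible at $\omega$ onto those admissible at $e^{St}\omega$, and it preserves $N$ and the norm. Hence $\hat y_\nu(e^{St}\omega)=e^{\imath\nu t}\hat y_\nu(\omega)$. Along every solution of $\dot\omega=S\omega$, the signals $\pi(\omega)$ and $\gamma(\omega)$ are therefore trigonometric polynomials, and admissibility gives

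$$\frac{d}{dt}\pi(\omega)=A\pi(\omega)+B\gamma(\omega),\qquad C\pi(\omega)=\sum_k\varphi_k(\omega)y_k.\tag{19}$$

These are nonlinear regulator equations of the type in [18], for a virtual exo-system whose output always lies in the leaders' hull.

## VI. Distributed Solution and the Least Number of Leaders

Restore the follower index, and choose $K_i$ so that $A_i+B_iK_i$ is Hurwitz. The proposed protocol is

$$u_i=K_i\big(x_i-\pi_i(\eta_i)\big)+\gamma_i(\eta_i),\tag{20}$$

where $\eta_i=\operatorname{col}(\eta_i^k)$ is generated as follows.

**Algorithm 1** (for follower $i$)**.**

1. Obtain the local graph by Algorithms 1 and 2 of [7], with $(S_k,D_k)$ attached to the label of each leader. Meanwhile apply $u_i=K_ix_i$.
2. For each influential leader $k$, select the predecessor of $i$ on a shortest path from $k$.
3. Run $\dot\eta_i^k=S_k\eta_i^k$ and apply (20). At each round, overwrite $\eta_i^k$ with the predecessor's value once it is available. The value held by leader $k$ is $\omega_k$.

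**Theorem 2.** Let Assumptions 1–3 hold. Suppose that each follower $i$ has at least $\mu(r_i)$ influential leaders, where $r_i\le Q$ is the dimension of its blocked subspace. Then (20) with Algorithm 1 solves Problem 1, and the distance to the hull decays exponentially.

**Proof.** Step 1 ends after finitely many rounds. By induction on the distance from leader $k$, $\eta_i^k=\omega_k$ after finitely many more. Between the earlier rounds, $\eta_i$ follows an exo-system trajectory, so the feedforward term is bounded. Afterwards, (19) and (20) give $\dot{\tilde x}_i=(A_i+B_iK_i)\tilde x_i$ for $\tilde x_i=x_i-\pi_i(\eta_i)$. Thus $x_i$ and $u_i$ are bounded, and $y_i-\sum_k\varphi_{ik}y_k=C_i\tilde x_i$ decays exponentially. $\square$

**Theorem 3.** For the class defined by Assumptions 1–3, $m^*(Q)=\mu(Q)$. Hence $2Q+1\le m^*(Q)\le5Q$ for every $Q\ge 1$, and

$$m^*(1)=3,\qquad m^*(2)=5,\qquad m^*(Q)=2Q+1\quad\text{for all }Q\ge Q_0.$$

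**Proof.** Theorem 2 gives $m^*\le\mu$. Conversely, let $m=\mu(Q)-1$, and choose $G_{kl}=\langle v_k,p_l\rangle$ with $v_k,p_l\in\mathbb R^Q$ and $\mathbb E\psi>0$. Let $\phi$ be the Fourier partial sum of $\operatorname{sgn}\sin\theta$ with harmonics $1,3,\dots,L$. For rationally independent $\nu_1,\dots,\nu_m>0$, put

$$y_k(t)=v_k\phi(\nu_kt),\qquad p(t)=\sum_lp_l\phi(\nu_lt).$$

These leaders have the form (2). An integer relation among their frequencies forces $\sum_{l\text{ odd}}l\,n_{kl}=0$ for each $k$, so Assumption 2 holds. By Lemma 2 and the $L^2$ convergence of $\phi$, the mean of $\min_k\langle y_k,p\rangle$ tends to $\mathbb E\psi$ as $L\to\infty$. Fix $L$ for which it is positive.

Connect all leaders to one follower, taken to be a minimal realization of

$$\frac{\prod_{k=1}^m\prod_{l=1,3,\dots,L}(z^2+l^2\nu_k^2)}{(z+1)^{m(L+1)+1}}\,I_Q.$$

Its zeros occur only at tones of order one, so Assumption 3 holds. By Lemma 3, no input achieves containment with bounded state. Thus $m^*=\mu$, and Theorem 1 gives the values. $\square$

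**Corollary 1.** Under Assumptions 1–3 and for any $Q$, three influential leaders suffice for a follower with $r_i\le1$, and five suffice for one with $r_i\le2$.

**Remark 2.** If either frequency restriction is dropped, no number $m$ of leaders suffices, even for $Q=1$. To see this, let $\theta_k=\nu_kt$ with rationally independent $\nu_k$, and apply Lemma 3 to a stable follower with zeros at all frequencies of $p$.

For the restriction on zeros, take $y_k=\cos\theta_k$. Let $p$ be a trigonometric polynomial close in $L^1$ to the indicator of $\{\min_ky_k>0\}$. The mean of $\min_ky_kp$ is then positive.

For the parity condition, take $y_k=\phi(\theta_k)$ and $p=\sum_ky_k$, where $\phi=1-\epsilon^{-1}1_{[0,2\pi\epsilon]}$ and $\epsilon<1/m$. Then $\min_ky_kp=p$ unless all $y_k$ are negative, in which case it exceeds $p$. Since $p$ has zero mean, $\min_ky_kp$ has positive mean. This persists for long Fourier partial sums of $\phi$.

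**Remark 3.** The maps $\pi_i$ and $\gamma_i$ are smooth along each leader trajectory, but they are not claimed to be continuous across trajectories. For this reason, Algorithm 1 relays the leaders' states exactly instead of using the asymptotic observer of [7]. No bound on the degree $N$ or on $Q_0$ is claimed.

## VII. Example

Five leaders with scalar outputs are used here because the weights then have a short closed form. For $k=1,\dots,5$, let

$$S_k=\begin{bmatrix}1&-(k+2)\\1&-1\end{bmatrix},\qquad D_k=\begin{bmatrix}1&0\end{bmatrix},\qquad\omega_k(0)=\begin{bmatrix}1\\1/(k+2)\end{bmatrix}.$$

The first three $S_k$ are those of [7]. The outputs are $y_k=\cos\theta_k$ with $\theta_k=\sqrt{k+1}\,t$. Let the follower be a minimal realization of

$$\frac{\prod_{k=1}^5(z^2+k+1)}{(z+1)^{11}}.$$

By Lemma 3, it cannot track any constant convex combination of these leaders with bounded state. With $\bar y=\frac15\sum_ky_k$, consider instead

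$$\lambda_k=\tfrac15-\tfrac57\,\bar y\,(y_k-\bar y).$$

These weights sum to one. They are at least $3/140$, because $\bar y(y_k-\bar y)\le y_k^2/4\le1/4$. Expanding gives

$$35\sum_k\lambda_ky_k=6\sum_{j<k<l}\cos\theta_j\cos\theta_k\cos\theta_l-\sum_k\cos3\theta_k-\sum_{j\ne k}\cos2\theta_j\cos\theta_k.$$

None of the five leader frequencies remains. The follower can therefore track $\sum_k\lambda_ky_k$, which lies in the hull at all times, with bounded state and input.

## VIII. Conclusion

Fully-heterogeneous containment was studied for followers whose zeros may prevent them from tracking any leader. Under Assumptions 1–3, the least number of influential leaders that always suffices was identified with the threshold of a sign inequality, and a distributed protocol with state-dependent NLIs was shown to attain it. This number is $2Q+1$ for $Q=1,2$ and for all sufficiently large $Q$. For $3\le Q<Q_0$, only the bounds $2Q+1$ and $5Q$ were proved. We conjecture that the lower one is exact there as well.
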